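\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sC}{\mathcal C}
\newcommand{\sF}{\mathcal F}
\newcommand{\sL}{\mathcal L}
\newcommand{\sP}{\mathcal P}
\newcommand{\sS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\newtheorem{thm}{Theorem}
\newtheorem{mres}{Main Result}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{Optimal Stopping of Diffusions on an Interval and the Classification of Dynamically Consistent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent stops a diffusion and cares only about the law of the stopped value. We classify the preferences under which, for every diffusion, she has an optimal plan that remains optimal as time passes. The diffusions are regular, time-homogeneous and absorbed at the ends of a compact interval, and there is no discounting. Preferences are continuous, weakly monotone and non-satiated. The agent may use a randomizing device, whose signal to stop is binding and is not seen in advance.

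The class is much larger than expected utility. The value functions of a consistent preference are determined by its values on two-point lotteries. These values must satisfy a monotonicity and log-concavity condition, and all values which satisfy it occur. In particular, probability weighting on two-point lotteries extends to a consistent preference exactly when the weighting function is $p^\gamma$ with $0<\gamma\le 1$. On the other hand, a consistent preference has the value functions of expected utility if it is strictly monotone, or if its consistent plans can always be chosen among randomized threshold rules.
\end{abstract}

\section{Introduction and main results}

Let $Y$ be a regular, time-homogeneous diffusion on $[0,1]$, absorbed at the endpoints. An agent assigns to a stopping rule $\tau$ the certainty equivalent $H(\sL(Y_\tau))$, where $\sL(Y_\tau)$ is the law of $Y_\tau$. Her value function is
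\begin{equation}\label{eq:osp}
v(x)=\sup_\tau H(\sL(Y_\tau)),\qquad Y_0=x .
\end{equation}
Throughout, $H$ is continuous, weakly monotone and non-satiated (Assumption~\ref{ass:H}). Henderson, Hobson and Zeng~\cite{HHZ} showed that randomized threshold rules suffice in \eqref{eq:osp}, and that pure threshold rules may not. Their theorem concerns the plan made at time zero. It does not say whether the agent will want to carry that plan out.

Call a plan \emph{consistent} if, at every later time, what remains of it is optimal from the current state. Here the agent conditions on the path so far and on not having stopped. Call $H$ consistent if every diffusion and every starting point admit a consistent plan. Expected utility is consistent. If consistency is required in all decision trees then essentially nothing else is, see Hammond~\cite{Hammond}, Karni and Schmeidler~\cite{KS} and Machina~\cite{Machina}. But stopping problems are very special decision trees. Which preferences are consistent in them?

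The answer is expressed through two-point lotteries. For $0\le a<1$ and $a\le h\le 1$ define $\phi_a(h)\in[0,1]$ by
\begin{equation}\label{eq:phi}
H\big((1-\phi_a(h))\delta_a+\phi_a(h)\delta_1\big)=h ,
\end{equation}
and put $\phi_a=0$ on $[0,a]$. Thus $\phi_a$ is the utility function elicited by standard gambles with worst prize $a$. We call $\phi=(\phi_a)$ the \emph{utility family} of $H$, and write $\phi_a^{-1}:[0,1]\to[a,1]$ for the inverse. Under expected utility the $\phi_a$ are affine transforms of one another wherever they are positive.

\begin{defn}\label{def:adm}
Let $\phi_a(h)$ be continuous on $[0,1)\times[0,1]$, with $\phi_a=0$ on $[0,a]$, $\phi_a$ strictly increasing on $[a,1]$, and $\phi_a(1)=1$. The family $\phi$ is \emph{admissible} if for all $a<b$ the function $\psi=\phi_b\circ\phi_a^{-1}$ has a positive continuous derivative on $(\phi_a(b),1)$, and on that interval
\[
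\log\psi'(p)\ \text{ is a nondecreasing concave function of }\log p .
\]
\end{defn}

So raising the worst prize makes the elicited utility more convex, and $p\psi''(p)/\psi'(p)$ is nonincreasing. By a \emph{hazard rule} we mean a rule which stops at once on a closed set, and elsewhere at a rate depending only on the current state. The rate may be singular; see Section~\ref{sec:spec}.

\begin{mres}[See Theorem~\ref{thm:class} below]
Each admissible family $\phi$ is the utility family of exactly one consistent quasi-concave preference $H^\phi$. A preference $H$ is consistent if and only if its utility family $\phi$ is admissible and $H$ has the same value function as $H^\phi$ for every diffusion. In that case each diffusion has a hazard rule which is optimal from all starting points.
\end{mres}

Probability weighting is a standard source of time-inconsistency in stopping problems (Xu and Zhou~\cite{XZ}, Ebert and Strack~\cite{ES}). The classification shows that it does not have to be.

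\begin{cor}\label{cor:power}
Let $u$ and $w$ be increasing homeomorphisms of $[0,1]$. There is a consistent preference $H$ with
\begin{equation}\label{eq:bisep}
u\big(H((1-p)\delta_a+p\delta_b)\big)=(1-w(p))u(a)+w(p)u(b)\qquad(a<b,\ 0\le p\le1)
\end{equation}
if and only if $w(p)=p^\gamma$ for some $\gamma\in(0,1]$.
\end{cor}

For $\gamma<1$ such a preference agrees with rank-dependent utility on two-point lotteries but not on all lotteries. We find its value equation and stopping rate in Section~\ref{sec:power}. Our second result locates expected utility within the class.

\begin{mres}[See Theorem~\ref{thm:EU} below]
Let $H$ be consistent. Its consistent plans can always be chosen among randomized threshold rules if and only if it has the value functions of an expected utility preference. This is the case whenever $H$ is strictly increasing for first-order stochastic dominance.
\end{mres}

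Thus the sufficiency of randomized threshold rules survives the requirement of consistency only under expected utility values. The last sentence of the result also shows the price of the new preferences: they respect stochastic dominance, but only weakly.

Work on time-inconsistent stopping mostly fixes a preference and studies naive or equilibrium behavior, as in \cite{ES}, Henderson et al~\cite{HHT}, Huang et al~\cite{HNZ} and Jin and Yang~\cite{JY}. Hazard rules serve as equilibrium strategies in Christensen and Lindensj\"o~\cite{CL} and Bodnariu et al~\cite{BCL}. An equilibrium need not attain \eqref{eq:osp}, whereas our plans attain it at all times. Another approach obtains consistency by nesting the criterion (Pichler et al~\cite{PLS}), or by letting a probability distortion vary with time and with the model (Ma et al~\cite{MWZ}, He et al~\cite{HSZ}). Here one static $H$ is used at all times and for all diffusions. The closest characterization we know is that of Kupper and Schachermayer~\cite{KuS}, who show under continuity and strict monotonicity that law-invariant functionals with a tower property are expected utility certainty equivalents. We ask much less, namely that one optimal stopping plan stays optimal.

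\section{Problem specification and the dual problem in natural scale}\label{sec:spec}

Let $\sP$ be the set of probability measures on $[0,1]$, with the weak topology, and write $\nu(f)=\int f\,d\nu$. The words \emph{preference} and \emph{diffusion} always have the following meanings.

\begin{ass}[Preferences]\label{ass:H}
$H:\sP\to[0,1]$ is continuous and nondecreasing for first-order stochastic dominance, and $H(\delta_x)=x$. Moreover $H((1-\epsilon)\nu+\epsilon\delta_1)>H(\nu)$ for $\nu\ne\delta_1$ and $0<\epsilon\le1$.
\end{ass}

\begin{ass}[Diffusions]\label{ass:Y}
$Y$ is a time-homogeneous diffusion on $[0,1]$, regular on $(0,1)$ and without killing. It is absorbed on reaching $\{0,1\}$, which happens at a finite time $\zeta$.
\end{ass}

By Assumption~\ref{ass:H} the utility family \eqref{eq:phi} is well defined and has the properties in the first sentence of Definition~\ref{def:adm}. We call $H$ \emph{quasi-concave} if the sets $\{H\ge h\}$ are convex under mixing. An \emph{expected utility} preference is one of the form $u^{-1}(\nu(u))$, with $u$ an increasing homeomorphism of $[0,1]$.

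Each diffusion has a scale function $s$, which is continuous and strictly increasing and makes $s(Y)$ a bounded martingale. Every such function occurs: take $Y=s^{-1}(W)$ for an absorbed Brownian motion $W$. Let $(\sF_t)$ be the usual augmentation of the filtration of $Y$. A \emph{plan} is a stopping time $\tau\le\zeta$ of this filtration enlarged by an independent random variable, the device. By \cite[Lemma 1 and Appendix A.2]{HHZ}, the laws of $Y_\tau$ attainable from $x$ are exactly the $\nu\in\sP$ with $\nu(s)=s(x)$. Hence
\begin{equation}\label{eq:v}
v(x)=\max\{H(\nu):\nu(s)=s(x)\}.
\end{equation}

For an $(\sF_t)$-stopping time $\sigma\le\zeta$, the law which the agent still faces at time $\sigma$ is given by
\[
\mu_\sigma(f)=\frac{\E[f(Y_\tau)\one_{\{\tau\ge\sigma\}}\mid\sF_\sigma]}{\Prob(\tau\ge\sigma\mid\sF_\sigma)},
\]
wherever the denominator is positive. Optional sampling gives $\mu_\sigma(s)=s(Y_\sigma)$.

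\begin{defn}
A plan is \emph{consistent} if, for every such $\sigma$, we have $H(\mu_\sigma)=v(Y_\sigma)$ almost surely on $\{\Prob(\tau\ge\sigma\mid\sF_\sigma)>0\}$. A preference is \emph{consistent} if there is a consistent plan for every diffusion and every starting point.
\end{defn}

The agent may revise her plan at any time before it stops, but she does not see the device in advance and cannot overrule its signal. Theorem~\ref{thm:EU}(d) shows what happens if she must also be willing to obey the signal.

Let $L_t^r$ be one half of the semimartingale local time of $s(Y)$ at $r$. Take a closed set $K\subseteq[s(0),s(1)]$ containing both endpoints, and a locally finite measure $\kappa$ on its complement. With $Z$ an independent unit exponential variable, the \emph{hazard rule} $(K,\kappa)$ is
\[
\tau=\inf\{t\ge0:s(Y_t)\in K\}\wedge\inf\Big\{t\ge 0:\int L_t^r\,\kappa(dr)>Z\Big\}.
\]
The law of $s(Y_\tau)$ is the same as if $s(Y)$ were Brownian motion. By the strong Markov property and the lack of memory of $Z$, $\mu_\sigma$ is the law produced by the same rule started at $Y_\sigma$. So a hazard rule which is optimal from every starting point is consistent.

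In \eqref{eq:v} the scale function acts as a system of prices. We borrow the expenditure function from consumer theory; for the corresponding duality for lotteries see Cerreia-Vioglio~\cite{CV}. Let $\sC$ be the set of nondecreasing left-continuous real functions on $[0,1]$, which we call \emph{costs}. Let $C_h=\{H\ge h\}$, and let $\hat C_h$ be its closed convex hull, that is, the set of barycentres of probability measures on $C_h$. Costs are lower semi-continuous and $C_h$ is compact, so we may define
\[
e(s,h)=\min_{\nu\in C_h}\nu(s)=\min_{\nu\in\hat C_h}\nu(s),\qquad s\in\sC,\ h\in[0,1].
\]
A minimizer in $\hat C_h$ is called \emph{efficient} for $(s,h)$.

\begin{lem}\label{lem:e}
\begin{enumerate}
\item[(i)] The map $s\mapsto e(s,h)$ is concave, nondecreasing, positively homogeneous and $1$-Lipschitz for the uniform norm. If $s_n\uparrow s$ in $\sC$ then $e(s_n,h)\uparrow e(s,h)$, and weak limits of efficient laws for $(s_n,h)$ are efficient for $(s,h)$.
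\item[(ii)] The function $e(s,\cdot)$ is continuous and nondecreasing, and strictly increasing where it exceeds $s(0)$. It is at most $s$, with equality at $0$ and $1$.
\item[(iii)] $e(\one_{(a,1]},\cdot)=\phi_a$. If $s$ is a scale function then $e(s,\cdot)$ is strictly increasing and $e(s,v(x))=s(x)$.
\item[(iv)] $\hat C_h=\{\nu:\nu(s)\ge e(s,h)\text{ for all }s\in\sC\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The first sentence holds because $e(\cdot,h)$ is a minimum of expectations. If efficient laws $\nu_n$ converge to $\nu$ along a subsequence, then $\nu(s_m)\le\lim_n e(s_n,h)\le e(s,h)$ for each $m$. Let $m\to\infty$.

(ii) We have $\delta_h\in C_h$, $C_0=\sP$ and $C_1=\{\delta_1\}$. Compactness gives left-continuity. Mixing a minimizer in $C_h$ with a little of $\delta_1$ gives right-continuity, and mixing it with a little of $\delta_0$ gives the strict monotonicity.

(iii) Moving the mass of $[0,a]$ to $a$ and the rest to $1$ preserves $\nu((a,1])$ and does not lower $H$. This gives the first claim. For a scale function, only $\delta_0$ has cost $s(0)$, so $e(s,\cdot)$ is strictly increasing by (ii). If $e(s,h)=s(x)$, then some law attainable from $x$ lies in $C_h$, and none lies in $C_{h'}$ for $h'>h$.

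(iv) If $\mu\notin\hat C_h$ there is a continuous $f$ with $\mu(f)<\min_{C_h}\nu(f)$. Put $s(z)=\min_{[z,1]}f$. Then $\mu(s)\le\mu(f)$. Also $\min_{C_h}\nu(f)=e(s,h)$, because moving mass upwards preserves $C_h$.
\end{proof}

Every cost $s$ is an increasing limit of scale functions, for instance of $s_n(z)=\inf_{z'}\{s(z')+n|z-z'|\}+(z-1)/n$. So two preferences have the same value function for every diffusion if and only if they have the same $e$. By (iv), two quasi-concave preferences with the same $e$ are equal.

\section{Characterizing the value functions of a consistent agent}

In this section $H$ is consistent. We make no differentiability assumption. For a cost $s$ and levels $h_1<h_2<h_3$ with $e(s,h_1)>s(0)$, write
\[
e_j=e(s,h_j),\qquad R=\frac{e_2-e_1}{e_3-e_1}.
\]

\begin{lem}\label{lem:three}
There are efficient laws $\nu_j$ for $(s,h_j)$, numbers $\alpha_1\in[0,1-R]$ and $\alpha_3\in[0,R]$, and a nonnegative measure $\rho$ carried by $\{e_1\le s\le e_3\}$, such that
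\begin{equation}\label{eq:three}
\nu_2=\alpha_1\nu_1+\alpha_3\nu_3+\rho .
\end{equation}
\end{lem}

\begin{proof}
First let $s$ be a scale function, and let $v(x_j)=h_j$. Take a consistent plan $\tau$ from $x_2$, with stopped law $\nu_2$. The exit time $\sigma$ from $(x_1,x_3)$ satisfies $\Prob(Y_\sigma=x_3)=R$. For $j=1,3$ let $\alpha_j=\Prob(\tau\ge\sigma,Y_\sigma=x_j)$, and let $\nu_j$ be the law of $Y_\tau$ given this event. It is an average of laws $\mu_\sigma$ which are optimal from $x_j$, so it is efficient. (If $\alpha_j=0$ take any efficient law.) Finally let $\rho=\Prob(Y_\tau\in\cdot\,,\tau<\sigma)$.

In general take scale functions $s_n\uparrow s$, and pass to a subsequence along which all the terms in \eqref{eq:three} converge. The limits $\nu_j$ are efficient by Lemma~\ref{lem:e}(i). For $n\ge m$ the measure $\rho^n$ is carried by the closed set $\{s_m\le e_3\}$, so $\rho$ is carried by $\{s\le e_3\}$. Moreover
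\[
\rho(s\vee e_1)\le\liminf_n\rho^n(s_n\vee e_1^n)=\liminf_n\rho^n(s_n)=e_2-\alpha_1e_1-\alpha_3e_3=\rho(s),
\]
so $\rho$ is carried by $\{s\ge e_1\}$.
\end{proof}

We say that a function of $h$ is \emph{$\phi_a$-convex} on a subinterval of $[a,1]$ if it is a convex function of $\phi_a(h)$ there, and similarly for concave and affine. For a cost $s$ and a continuous nondecreasing function $y$ on $[0,1]$, consider the following conditions.
\begin{itemize}
\item[(S1)] $y\le s$, and for each $a<1$ the function $y\vee s(a)$ is $\phi_a$-convex on $[a,1]$.
\item[(S2)] For each $a<1$ the function $y$ is $\phi_a$-concave on $\{h\ge a:y(h)<s(a+)\}$.
\end{itemize}
We call $y$ a \emph{subsolution} for $s$ if (S1) holds. It is a \emph{solution} if also (S2) holds, $y(0)=s(0)$ and $y(1)=s(1)$. These notions involve $H$ only through $\phi$.

\begin{prop}\label{prop:sol}
For every cost $s$, the function $e(s,\cdot)$ is a solution.
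\end{prop}

\begin{proof}
Fix $a<h_1<h_2<h_3$. Put $f=\one_{(a,1]}$ and $s_t=s+tf$ for $t\ge0$, and let $e_j(t)=e(s_t,h_j)$. For $t>0$ we have $e_1(t)\ge s(0)+t\phi_a(h_1)>s_t(0)$, so the ratio $R(t)$ is defined and locally Lipschitz. By Lemma~\ref{lem:e},
\begin{equation}\label{eq:Rinf}
e_j(0)\le e_j(t)\le e_j(0)+t,\qquad R(\infty):=\lim_{t\to\infty}R(t)=\frac{\phi_a(h_2)-\phi_a(h_1)}{\phi_a(h_3)-\phi_a(h_1)} .
\end{equation}
The concave functions $e_j$ are differentiable at almost every $t$. At such a point any efficient law $\nu_j$ satisfies $\nu_j(f)=e_j'(t)$, because the affine function $t'\mapsto\nu_j(s_{t'})$ touches $e_j$ from above at $t$. Integrating $f$ against \eqref{eq:three} gives
\begin{equation}\label{eq:Rprime}
(e_3-e_1)R'=e_2'-(1-R)e_1'-Re_3'=\rho(f)-(1-R-\alpha_1)e_1'-(R-\alpha_3)e_3' .
\end{equation}
Here $0\le e_j'\le1$, and the mass of $\rho$ is $(1-R-\alpha_1)+(R-\alpha_3)$.

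Suppose $e_1(0)>s(a)$. Then $e_1(t)>s_t(a)$ for all $t$, so $\rho$ is carried by $(a,1]$ and $R'\ge0$. Hence $R(0)\le R(\infty)$. This says that $e(s,\cdot)$ is $\phi_a$-convex where it exceeds $s(a)$, which gives (S1).

Suppose instead that $e_3(0)<s(a+)$. Then $e_3(t)<s_t(a+)$ for all $t$, so $\rho(f)=0$ and $R'\le0$. Hence $e_2(t)\ge(1-R(\infty))e_1(t)+R(\infty)e_3(t)$. Letting $t\downarrow0$ gives (S2).
\end{proof}

Concavity of $e$ in the cost now restricts the utility family.

\begin{prop}\label{prop:adm}
The utility family of $H$ is admissible. Moreover, for $a<b\le1$,
\begin{equation}\label{eq:two}
H((1-p)\delta_a+p\delta_b)=\phi_a^{-1}(p\,\phi_a(b)).
\end{equation}
\end{prop}

\begin{proof}
For $b=1$, \eqref{eq:two} is the definition. Fix $a<b<1$, and let $\psi=\phi_b\circ\phi_a^{-1}$ and $p_0=\phi_a(b)$. Applying (S1) to the cost $\one_{(b,1]}$ shows that $\psi$ is convex. It vanishes on $[0,p_0]$ and increases strictly thereafter.

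Let $s=\alpha\one_{(a,1]}+\beta\one_{(b,1]}$ with $\alpha,\beta>0$, and regard $y=e(s,\cdot)$ as a function of $p=\phi_a(h)$. By (S1) and (S2) at $a$ and at $b$, there is $p_1\in[p_0,1)$ with
\[
y=\frac{\alpha p}{p_1}\ \text{ on }[0,p_1],\qquad y=\alpha+\beta-c\,(1-\psi(p))\ \text{ on }[p_1,1],\qquad c=c(\alpha,\beta)=\frac{\beta}{1-\psi(p_1)} .
\]
Also $y$ is convex in $p$ on $[0,1]$, and concave in $\psi(p)$ on $[p_0,1]$. Comparing one-sided slopes at $p_1$ gives
\begin{equation}\label{eq:knot}
T_-(p_1)\le\frac\alpha\beta\le T_+(p_1),\qquad\text{where }T_\pm(p)=\frac{p\,\psi_\pm'(p)}{1-\psi(p)} .
\end{equation}
(If $p_1=p_0$ the first inequality is trivial.) We have $T_+(p)<T_-(p')$ for $p_0\le p<p'<1$. So for $p\in(p_0,1)$, the inequality $p_1\le p$ is equivalent to $\alpha/\beta\le T_+(p)$. Taking $\beta=1-\psi(p)$ we obtain
\[
c(\alpha,1-\psi(p))\le1\quad\Longleftrightarrow\quad\alpha\le p\,\psi_+'(p).
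\]
But $c(\alpha,\beta)=\lim_{h\uparrow1}(\alpha+\beta-e(s,h))/(1-\phi_b(h))$ is convex in $(\alpha,\beta)$ by Lemma~\ref{lem:e}(i). Therefore $p\psi_+'(p)=\Theta(\psi(p))$ for a positive concave function $\Theta$ on $(0,1)$. In particular $\psi$ is continuously differentiable on $(p_0,1)$. The right derivative of $\log\psi'$ with respect to $\log p$ is $\Theta_+'(\psi(p))-1$, which is nonincreasing. This proves admissibility.

Finally let $\alpha=1$, $\beta\to\infty$ and $h\in[a,b]$. By \eqref{eq:knot} we have $p_1\to p_0$, so $e(s,h)\to\phi_a(h)/\phi_a(b)$. By the argument for Lemma~\ref{lem:e}(i), this limit is the minimum of $\nu((a,1])$ over the $\nu\in C_h$ carried by $[0,b]$. That minimum is the least $p$ with $H((1-p)\delta_a+p\delta_b)\ge h$, and \eqref{eq:two} follows.
\end{proof}

\section{Sufficiency of admissibility and of hazard rules}

\begin{thm}\label{thm:class}
Work under Assumptions~\ref{ass:H} and \ref{ass:Y}.
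\begin{enumerate}
\item[(i)] Each admissible family $\phi$ is the utility family of exactly one consistent quasi-concave preference $H^\phi$. It is given by \eqref{eq:Hphi} below.
\item[(ii)] A preference $H$ is consistent if and only if its utility family $\phi$ is admissible and $H$ has the same value function as $H^\phi$ for every diffusion.
\item[(iii)] If $H$ is consistent then each diffusion has a hazard rule which is a consistent plan from every starting point.
\end{enumerate}
\end{thm}

By Lemma~\ref{lem:e}(iv), the second condition in (ii) says that $\{H^\phi\ge h\}$ is the closed convex hull of $\{H\ge h\}$ for each $h$.

Fix an admissible family. Relabelling outcomes and certainty equivalents by $\phi_0$ preserves the class of diffusions, so during the proof we assume $\phi_0(h)=h$. Then each $\phi_a$ is convex, with bounded derivative. On $(a,1)$ set
\[
A_a=(\log\phi_a')',\qquad g_a=\phi_a/\phi_a',\qquad\text{so that}\quad g_a'=1-A_ag_a .
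\]
Derivatives are taken from the right. Admissibility for the pair $(0,a)$ shows that $A_a$ is nonnegative and nonincreasing. For $a<b$ we have on $(b,1)$:
\begin{align}
&(A_b-A_a)g_a\ \text{ is nonnegative and nonincreasing},\label{eq:A}\\
&1/g_a-A_a\le1/g_b-A_b .\label{eq:B}
\end{align}
Indeed, with $p=\phi_a(h)$, the function in \eqref{eq:A} is the derivative of $\log\psi'$ with respect to $\log p$. Also $g_b/g_a=\int_0^1\psi'(tp)/\psi'(p)\,dt$. The integrand is nondecreasing in $p$ by admissibility, and taking logarithmic derivatives gives \eqref{eq:B}.

Let $e^\phi(s,\cdot)$ be the supremum of all subsolutions for $s$. The next lemma is Perron's method.

\begin{lem}\label{lem:perron}
For each cost $s$, the function $y=e^\phi(s,\cdot)$ is a convex solution. It is $1$-Lipschitz in $s$ for the uniform norm, and $e^\phi(\one_{(a,1]},\cdot)=\phi_a$.
\end{lem}

\begin{proof}
For each $b<1$ the function $s(0)+(s(b+)-s(0))\phi_b$ is a subsolution. So $y\ge s(0)$, and $y$ has the right boundary values. Condition (S1) is preserved by suprema. In particular $y$ is convex, and being lower semi-continuous it is continuous.

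Let $b\le h'<h''$ with $y(h'')\le s(b)$. On $[h',h'']$ replace $y$ by the maximum of $y$ and its $\phi_b$-affine interpolant. The new function is still at most $s$. For $a\ge b$ its maximum with $s(a)$ has not changed. For $a<b$ the interpolant is $\phi_a$-convex, and the change only adds convex kinks at $h'$ and $h''$. So the new function is a subsolution, and $y$ already lay above the interpolant. Thus $y$ is $\phi_b$-concave on $\{h\ge b:y(h)\le s(b)\}$. Letting $b\downarrow a$ gives (S2).

If $\tilde s\ge s-\epsilon$ then $y-\epsilon$ is a subsolution for $\tilde s$, which gives the Lipschitz property. For the cost $\one_{(a,1]}$ the function $\phi_a$ is a subsolution, and by (S1) it dominates every other.
\end{proof}

A \emph{step cost} has a grid $0=a_0<\dots<a_{n+1}=1$ and values $s_0<\dots<s_{n+1}$, with $s(0)=s_0$ and $s=s_{i+1}$ on $(a_i,a_{i+1}]$. Step costs are uniformly dense in $\sC$. Let $y$ be any solution for a step cost. By (S1) and (S2) at $0$, it is convex, and affine until it reaches $s_1$. So it is strictly increasing, and there are \emph{knots} $h_i\ge a_i$ with $y(h_i)=s_i$. By (S1) and (S2) at $a_i$, $y$ is $\phi_{a_i}$-affine on $[h_i,h_{i+1}]$. If $h_i>a_i$ then $y$ is both convex and $\phi_{a_i}$-concave near $h_i$, so it is differentiable at $h_i$.

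Define a hazard rule by
\begin{equation}\label{eq:kappa}
K=\{s_i:h_i=a_i\},\qquad\kappa=\sum_{i:\,h_i>a_i}\frac{k_i}{y'(h_i)}\,\delta_{s_i},\qquad k_i=(A_{a_i}-A_{a_{i-1}})(h_i).
\end{equation}
Apply it to a Brownian motion $W$ started at $y(h)$, and pay $a_i$ when $W$ is stopped at $s_i$. Let $\nu_h$ be the law of the payment. It is continuous in $h$, and $\nu_h(s)=y(h)$. The main step of the proof is to evaluate $\nu_h$ at all \emph{other} costs.

\begin{prop}\label{prop:key}
For every cost $\tilde s$ and every $h$ we have $\nu_h(\tilde s)\ge e^\phi(\tilde s,h)$. In particular $e^\phi(s,\cdot)$ is the only solution for a step cost $s$.
\end{prop}

\begin{proof}
The second statement follows from the first with $\tilde s=s$. For the first, by continuity we may consider a level $h_*$ which is not a knot. Let $l<h_*<r$ be the nearest knots at which $h_i=a_i$. Then $\nu=\nu_{h_*}$ is carried by the grid points in $[l,r]$. Let $F$ be its distribution function. Write $\xi(h)=a_i$ for $h\in[h_i,h_{i+1})$, and $\chi=\one_{[h_*,1]}$.

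Let $G(t)=\E[L_\tau^t]$. By Tanaka's formula, $G$ vanishes at $y(l)$ and $y(r)$, and $G'(y(h))=F(\xi(h))-\chi(h)$. The probability of stopping at $s_i\notin K$ is $\kappa(\{s_i\})G(s_i)$. Hence on $(l,r)$ the positive, locally Lipschitz function $g=G(y)/y'$ satisfies
\begin{equation}\label{eq:g}
g'+A_\xi g=F(\xi)-\chi,\qquad F(a_i)-F(a_{i-1})=k_i\,g(h_i)\quad(l<h_i<r).
\end{equation}
Also $g=F(l)g_l$ near $l$, and $g(h)=O(r-h)$ near $r$. We claim that for each grid point $z=a_j\in[l,r)$,
\begin{equation}\label{eq:star}
D:=F(\xi)-F(z)-(A_\xi-A_z)g\ge0\quad\text{on }(z,r).
\end{equation}

\emph{Step 1: levels $h>h_j$.} Put
\[
q=g/g_z,\qquad U=q-F(z),\qquad\lambda=(A_\xi-A_z)g_z\ge0,
\]
so that $D=F(\xi)-F(z)-\lambda q$. By \eqref{eq:A}, $\lambda$ is nonincreasing between knots. At a knot $h_i$ it jumps by at most $k_ig_z(h_i)$, and by \eqref{eq:g} the effect on $D$ is offset by the jump in $F(\xi)$. Using \eqref{eq:g} again, we get
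\begin{equation}\label{eq:sys}
dD\ge-\lambda\,dq,\qquad g_zq'=D-U-\chi=F(\xi)-\chi-(1+\lambda)q .
\end{equation}

We show by induction on $j$ that $U,D\ge0$ on $(h_j,h_*)$ when $h_j<h_*$. On this interval
\[
dU=\frac{D-U}{g_z}\,dh,\qquad dD\ge\lambda\,\frac{U-D}{g_z}\,dh .
\]
So the sum $N=U^-+D^-$ of the negative parts satisfies $dN\le(1+\lambda)N\,dh/g_z$. By Gronwall's lemma it is enough to check that $U$ and $D$ are nonnegative initially. If $h_j=l$, both vanish near $l$. Otherwise $D(h_j)=0$. Moreover the inductive hypothesis, \eqref{eq:g} and \eqref{eq:B} give, at $h_j$,
\[
F(a_j)=F(a_{j-1})+k_jg\le\big(1/g_{a_{j-1}}+A_{a_j}-A_{a_{j-1}}\big)g\le g/g_{a_j},
\]
so $U(h_j)\ge0$. This completes the induction.

Beyond $h_*\vee h_j$, \eqref{eq:sys} gives $q'\le0$, and hence $dD\ge0$. Since $D(h_j)=0$ when $h_j>h_*$, we have $D\ge0$ on $(h_j,r)$ in all cases.

On $(h_j,h_{j+1})$ we have $D=0$, so $q'\le0$ on both sides of $h_*$. Thus we have also shown that $g/g_\xi$ is nonincreasing between consecutive knots.

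\emph{Step 2: levels $z<h\le h_j$.} Here $\xi\le z$, and
\[
D=F(\xi)-F(z)+\big[(A_z-A_\xi)g_\xi\big]\,\frac{g}{g_\xi}.
\]
This is nonincreasing between knots, by \eqref{eq:A} and Step 1. By \eqref{eq:A} and \eqref{eq:g} it has no upward jump at a knot. It vanishes at $h_j$, so \eqref{eq:star} is proved.

\emph{Step 3: integration.} Let $\tilde y=e^\phi(\tilde s,\cdot)\vee\tilde s(l)$. This function is convex, and $\tilde y(l)=\tilde s(l)$. Given $h\in(l,r)$ with $\tilde y(h)>\tilde s(l)$, let $z$ be the largest grid point with $\tilde s(z)<\tilde y(h)$. Then $l\le z<h$ and $F(z)=\nu(\{\tilde s<\tilde y(h)\})$. By (S1), $\tilde y''\ge A_z\tilde y'$ at almost every such $h$. By \eqref{eq:g} and \eqref{eq:star}, $g'+A_zg\ge F(z)-\chi$. The singular part of $d\tilde y'$ is nonnegative, so as measures on $(l,r)$,
\[
d(g\tilde y')\ge\big[\nu(\{\tilde s<\tilde y(h)\})-\chi(h)\big]\,d\tilde y(h).
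\]
We have $g\tilde y'\ge0$. Also $g\tilde y'\to0$ at $r$, because $(r-h)\tilde y'(h)\le\tilde y(r)-\tilde y(h)$. Integrating,
\[
0\ge\int_{\tilde s(l)}^{\tilde y(r)}\nu(\{\tilde s<t\})\,dt-\tilde y(r)+\tilde y(h_*)=\tilde y(h_*)-\nu(\tilde s\wedge\tilde y(r)).
\]
Hence $\nu(\tilde s)\ge\tilde y(h_*)\ge e^\phi(\tilde s,h_*)$.
\end{proof}

Now define
\begin{equation}\label{eq:Hphi}
H^\phi(\nu)=\max\{h\in[0,1]:\nu(s)\ge e^\phi(s,h)\text{ for all }s\in\sC\}.
\end{equation}

\begin{lem}\label{lem:Hphi}
$H^\phi$ is a quasi-concave preference. Its utility family is $\phi$ and its expenditure function is $e^\phi$.
\end{lem}

\begin{proof}
Monotonicity and quasi-concavity are clear. Continuity is proved in Appendix~\ref{app:cont}.

Let $\nu=(1-p)\delta_a+p\delta_1$ and $h=\phi_a^{-1}(p)$. By (S1), $e^\phi(s,h)\le(1-p)s(a)+ps(1)$ for every $s$, so $H^\phi(\nu)\ge h$. The cost $\one_{(a,1]}$ gives the reverse inequality. This identifies the utility family and gives $H^\phi(\delta_x)=x$. The same costs show that $H^\phi(\nu)=1$ only for $\nu=\delta_1$. Convexity of $e^\phi(s,\cdot)$ gives $H^\phi((1-\epsilon)\nu+\epsilon\delta_1)\ge(1-\epsilon)H^\phi(\nu)+\epsilon$ for every $\nu$. So Assumption~\ref{ass:H} holds.

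By \eqref{eq:Hphi} the expenditure function is at least $e^\phi$. For a step cost, Proposition~\ref{prop:key} gives $H^\phi(\nu_h)\ge h$ and $\nu_h(s)=e^\phi(s,h)$, so equality holds. It extends to all costs by uniform approximation.
\end{proof}

\begin{lem}\label{lem:hazard}
Let $H$ be any preference with $e=e^\phi$. Then each diffusion has a hazard rule which is optimal from every starting point.
\end{lem}

\begin{proof}
Normalize the scale function so that $s(0)=0$ and $s(1)=1$. Take a step cost $s^n$ with grid $a_i=i/(n+1)$, end values $0$ and $1$, and $|s^n_i-s(a_i)|\le1/n$. Since $e(s^n,h)$ is concave in $(s^n_1,\dots,s^n_n)$, we can choose these values at a point of differentiability for every rational $h$.

Fix such an $h$. Some minimizer in $C_h$ is carried by the grid, since mass can be moved up to the next grid point at no cost. Its masses at $a_1,\dots,a_n$ form a supergradient. By Proposition~\ref{prop:key}, so do those of the law $\nu^n_h$ built from \eqref{eq:kappa}. These masses therefore agree. The two laws have the same cost and total mass, so they are equal. Thus $H(\nu^n_h)\ge h$ for rational $h$, and by continuity for all $h$.

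By Appendix~\ref{app:comp}, a subsequence of the rules \eqref{eq:kappa} converges to a hazard rule $(K,\kappa)$, in the sense that the stopped positions of $W$ converge almost surely from each starting point. Start at $s(x)$, and define $h^n$ by $e(s^n,h^n)=s(x)$. Then $h^n\to v(x)$ by Lemma~\ref{lem:e}. The payments converge to $s^{-1}(W_\tau)$, which has the law of $Y_\tau$. Continuity of $H$ gives $H(\sL(Y_\tau))\ge v(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $H$ be consistent. Its family $\phi$ is admissible by Proposition~\ref{prop:adm}. By Propositions~\ref{prop:sol} and \ref{prop:key}, $e=e^\phi$ for step costs, and hence for all costs. So $H$ has the value functions of $H^\phi$, by Lemma~\ref{lem:Hphi}. Conversely, a preference with the value functions of $H^\phi$ has $e=e^\phi$, and Lemma~\ref{lem:hazard} supplies consistent hazard rules. This proves (ii) and (iii), and shows that $H^\phi$ is consistent. Uniqueness in (i) follows from Lemma~\ref{lem:e}(iv).
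\end{proof}

\subsection{Example: probability weighting}\label{sec:power}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Relabel outcomes so that $u(x)=x$. If $H$ is consistent, then \eqref{eq:bisep} and \eqref{eq:two} with $a=0$ and $b=w(q)$ give $w(pq)=w(p)w(q)$. Hence $w(p)=p^\gamma$ for some $\gamma>0$, and
\[
\phi_a(h)=\Big(\frac{(h-a)^+}{1-a}\Big)^{1/\gamma},\qquad\frac{p\,\psi''(p)}{\psi'(p)}=(1-\gamma)\,\frac{b-a}{h-b}\quad\text{at }p=\phi_a(h),\ h>b .
\]
This family is admissible exactly when $\gamma\le1$. In that case $H^\phi$ is consistent, and it satisfies \eqref{eq:bisep} by \eqref{eq:two}.
\end{proof}

Write $H_\gamma$ for this preference, with $u(x)=x$.

\begin{prop}\label{prop:ode}
Let $0<\gamma<1$ and $c=1/\gamma-1$. Let $dY=\vartheta(Y)\,dt+\varsigma(Y)\,dB$, where $\vartheta$ and $\varsigma>0$ are continuous on $[0,1]$. Under $H_\gamma$ the value function satisfies $v(0)=0$, $v(1)=1$ and, on $(0,1)$,
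\[
v(x)>x,\qquad\tfrac12\varsigma^2v''+\vartheta v'+\frac{c\,\varsigma^2(v')^2}{2(v-x)}=0 .
\]
It is a consistent plan to stop at absorption, and before that at the rate
\[
\frac{c\,\varsigma(x)^2\,v'(x)}{2(v(x)-x)^2},\qquad x=Y_t .
\]
\end{prop}

\begin{proof}
The function $y=e(s,\cdot)$ is convex and strictly increasing. Suppose $y(a)=s(a)$ for some $a\in(0,1)$. Then (S1) gives $y(h)-y(a)=O(\phi_a(h))=o(h-a)$ as $h\downarrow a$, which is impossible. So $v(x)>x$ on $(0,1)$.

Here $A_a(h)=c/(h-a)$. On an interval of levels with $a<v^{-1}(h)<b<h$, (S1) and (S2) give $A_a\,dh\le d\log y'\le A_b\,dh$. Hence $y$ is twice continuously differentiable on $(0,1)$, with
\begin{equation}\label{eq:yode}
\frac{y''(h)}{y'(h)}=\frac{c}{h-v^{-1}(h)} .
\end{equation}
Substituting $y(v(x))=s(x)$ gives the equation for $v$.

The weights in \eqref{eq:kappa} are unchanged by a smooth relabelling of levels, so we may compute them in the present units. The functions $e(s^n,\cdot)$ in Lemma~\ref{lem:hazard} are convex and converge to $y$, so their derivatives converge locally uniformly. It follows that $K$ consists of the endpoints, and that $\kappa$ is the image under $s$ of
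\begin{equation}\label{eq:kpower}
\frac{c\,dx}{(v(x)-x)^2\,y'(v(x))}.
\end{equation}
The occupation times formula turns this into the stated rate.
\end{proof}

When $\vartheta=0$ we can solve \eqref{eq:yode}. Take $s(x)=x$ and put $q=y'$. Then $h-y$ is a constant multiple of $(qe^{-q})^{1/c}$, and the boundary conditions give
\[
v=\Gamma_{1/c}\circ\Gamma_{1+1/c}^{-1},
\]
where $\Gamma_\alpha$ is the gamma distribution function with shape $\alpha$ and unit scale. For $w(p)=\sqrt p$ this reads $x=v+(1-v)\log(1-v)$.

\section{Conditions for the consistency of threshold rules}

A pure threshold rule is the exit time from an interval. A randomized threshold rule is the exit time from an interval chosen by the device. Both stop only when $Y$ is at its running maximum or minimum. We call $H$ \emph{strictly monotone} if $H(\mu)>H(\nu)$ whenever $\mu\ne\nu$ and $\mu$ stochastically dominates $\nu$.

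\begin{thm}\label{thm:EU}
Work under Assumptions~\ref{ass:H} and \ref{ass:Y}, and let $H$ be consistent. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an expected utility preference which has the same value function as $H$ for every diffusion.
\item[(b)] For every diffusion and starting point, some pure threshold rule is consistent.
\item[(c)] For every diffusion and starting point, some consistent plan stops only at running extrema.
\item[(d)] For every diffusion and starting point, some consistent plan has $v(Y_\tau)=Y_\tau$ almost surely.
\end{enumerate}
These conditions hold if $H$ is strictly monotone.
\end{thm}

\begin{proof}
Again let $\phi_0(h)=h$. Expected utility is quasi-concave, and it is consistent by the classical theory (Dayanik and Karatzas~\cite{DK}). By Theorem~\ref{thm:class} and Lemma~\ref{lem:e}(iii), condition (a) therefore holds exactly when each $\phi_b$ is affine on $[b,1]$.

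Under (a), every $k_i$ in \eqref{eq:kappa} vanishes. The rule in Lemma~\ref{lem:hazard} then has $\kappa=0$, and (b) follows. Clearly (b) implies (c). Taking $\sigma=\tau$ in the definition of consistency shows that (b) implies (d).

\emph{Either of (c) and (d) implies (a).} Take $Y=s^{-1}(W)$ and points $x_1<x_2<x_3$ with $[x_1,x_3]$ contained in the open set $O=\{x:v(x)>x\}$. We first show that \eqref{eq:three} can be achieved with $\rho=0$. Under (d) this is immediate, since the plan does not stop in $O$.

Under (c), let $\tau$ be the plan from $x_2$, and define the $(\sF_t)$-stopping time
\[
\sigma_*=\inf\{t:\Prob(\tau>t\mid\sF_\infty)=0\}.
\]
Then $\tau\le\sigma_*\le\zeta$. Since $x_2\in O$, the zero-one law gives $\sigma_*>0$. The filtration is Brownian, so there are stopping times $\sigma_n<\sigma_*$ increasing to $\sigma_*$. Each $\mu_{\sigma_n}$ is defined, and
\[
\int|z-Y_{\sigma_n}|\,\mu_{\sigma_n}(dz)\le\E\Big[\sup_{\sigma_n\le t\le\sigma_*}|Y_t-Y_{\sigma_n}|\;\Big|\;\sF_{\sigma_n}\Big]\longrightarrow0\quad\text{in }L^1 .
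\]
Since $H(\mu_{\sigma_n})=v(Y_{\sigma_n})$, continuity gives $Y_{\sigma_*}\notin O$. Thus the conditional probability of survival is positive for as long as $Y$ stays in $O$.

With positive probability $Y$ goes below $x_1$, then above $x_3$, and then returns to $x_2$ at a time $\sigma'$, all without leaving $O$. The plan cannot stop between $\sigma'$ and the next exit time $\sigma''$ from $(x_1,x_3)$. So $\mu_{\sigma'}=\E[\mu_{\sigma''}\mid\sF_{\sigma'}]$ on this event. At a typical sample point this is \eqref{eq:three} with $\rho=0$.

Now take $0<b<h_1<h_2<h_3<1$ and $s_t=\one_{(b,1]}+t\one_{(0,1]}$. We have $e(s_t,h_3)<1+t=s_t(h_1)$. The scale functions which approximate $s_t$ in Lemma~\ref{lem:three} eventually satisfy the same strict inequality. For them it says that $x_3<v(x_1)$, so $[x_1,x_3]\subseteq O$. Hence \eqref{eq:three} holds for $s_t$ with $\rho=0$, and \eqref{eq:Rprime} shows that $R(t)$ is constant. Comparing $t\downarrow0$ with $t\to\infty$ in \eqref{eq:Rinf}, we find that $\phi_b$ is affine on $[b,1]$.

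\emph{Strict monotonicity implies (a).} If (a) fails, there are $0<m<h_2<1$ with $A_m(h_2)>0$. Choose $m<b<h<h_1<h_2$, and define two continuously differentiable functions:
\begin{itemize}
\item $y$ is the identity on $[0,h_1]$, $\phi_m$-affine on $[h_1,h_2]$ and $\phi_b$-affine on $[h_2,1]$;
\item $\tilde y$ is the identity on $[0,h_2]$ and $\phi_b$-affine on $[h_2,1]$.
\end{itemize}
Let $s$ be the step cost with grid $(0,m,b,1)$ and values $(0,h_1,y(h_2),y(1))$. Let $\tilde s$ be the step cost with grid $(0,b,1)$ and values $(0,h_2,\tilde y(1))$. Since $A_a$ is nondecreasing in $a$, the functions $y$ and $\tilde y$ are solutions for $s$ and $\tilde s$. By uniqueness, $e(s,h)=e(\tilde s,h)=h$.

Let $\nu\in C_h$ minimize $\nu(s)$ and be carried by $\{0,m,b,1\}$. Then $\nu(s-\tilde s)\le0$. The difference $s-\tilde s$ is zero at $0$, equals $h_1-h_2$ at $m$, and is nonnegative at $b$. At $1$ it is at least
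\[
(y'(h_2)-1)(\tilde y(1)-h_2)\ge A_m(h_2)(h_2-h_1)(1-h_2).
\]
Also $\nu(\{1\})\ge\phi_b(h)$, by Lemma~\ref{lem:e}(iii). Therefore
\[
\nu(\{m\})\ge\phi_b(h)A_m(h_2)(1-h_2)>0 .
\]
Let $h_1\uparrow h_2$, so that $s\to\tilde s$ uniformly. In the limit we obtain a law in $C_h$ with $\tilde s$-cost $h$ and an atom at $m$. Moving this atom to $b$ leaves the cost unchanged. If $H$ is strictly monotone then the move raises $H$ above $h$. This is impossible, because $e(\tilde s,\cdot)$ is strictly increasing.
\end{proof}

\subsection{Examples}

\subsubsection{Rank-dependent utility and cautious stochastic choice}

The two examples in \cite{HHZ} are now easily decided. Rank-dependent utility, with $u$ and $w$ increasing homeomorphisms, is strictly monotone and satisfies \eqref{eq:bisep}. By Corollary~\ref{cor:power} and Theorem~\ref{thm:EU}, it is consistent only if $w(p)=p$. A cautious preference $\min_u u^{-1}(\nu(u))$, where $u$ ranges over a uniformly compact set of increasing homeomorphisms, is strictly monotone and quasi-concave. It is therefore consistent only if it is itself an expected utility preference.

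\subsubsection{Strict monotonicity for a compact class of diffusions}

The last part of Theorem~\ref{thm:EU} used costs with flat pieces, which correspond to arbitrarily large drifts. This cannot be avoided. Let $\sS$ be a uniformly compact set of at least two scale functions with $s(0)=0$ and $s(1)=1$, for example all those with $|s''/s'|\le M$. Fix $\gamma<1$, let $v_s$ be the value function of $H_\gamma$ for the scale $s$, and put
\[
H_\sS(\nu)=\min_{s\in\sS}v_s\big(s^{-1}(\nu(s))\big).
\]
After an increasing transformation this is a strictly monotone preference. We have $H_\sS\ge H_\gamma$. If $s\in\sS$, then also $H_\sS\le v_s(x)$ on the laws attainable from $x$. So the hazard rules of $H_\gamma$ are consistent plans for $H_\sS$, for every diffusion with scale in $\sS$.

The derivation of \eqref{eq:kpower} applies to any scale function, and shows that from an interior point these rules produce laws with full support. Under expected utility such a law is optimal only if $u=s$. No single expected utility preference can therefore account for this behavior throughout $\sS$.

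\section{Discussion}

Henderson, Hobson and Zeng~\cite{HHZ} point out that an agent who sells only at new maxima or minima need not be maximizing expected utility, since a randomized threshold rule can deliver any attainable law. Theorem~\ref{thm:EU} shows that the inference becomes valid, at the level of value functions, if the agent behaves in this way for every diffusion and her plans remain optimal as time passes.

In the other direction, Strack and Viefers~\cite{SV} find that experimental subjects often stop at prices they have already passed over. Such behavior does not by itself imply regret or a change of mind. The agent of Proposition~\ref{prop:ode} has a fixed law-invariant preference and never wishes to revise her plan. Yet whenever she stops before absorption, she almost surely does so strictly between her running extrema. What she does need is a device whose signal is binding, as in static models of deliberate randomization.

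Our classification relies on the fact that the attainable laws are cut out by the single linear constraint in \eqref{eq:v}. It does not cover discounting, unbounded scale functions, jumps or several dimensions. Requiring consistency for further undiscounted processes with values in $[0,1]$ can only shrink the class in Theorem~\ref{thm:class}. We have not determined which additional processes reduce it to expected utility.

\appendix
\section{Two auxiliary results}

\subsection{Continuity of $H^\phi$}\label{app:cont}

We keep the normalization $\phi_0(h)=h$. Fix $\eta\in(0,1/2)$. We find $\delta>0$ such that $H^\phi(\nu)\le H^\phi(\mu)+2\eta$ whenever the L\'evy distance between $\mu$ and $\nu$ is less than $\delta$.

For $b+3\eta/4\le k\le1$, let $Q(b,k)$ be the average of $A_b$ over $[k-\eta/2,k-\eta/4]$. It is a multiple of an increment of $\log\phi_b'$. When convex functions converge, so do their derivatives at points where the limit is differentiable. Hence $Q$ is continuous on its compact domain, and bounded by some $\bar A$. Put $M=e^{\bar A+1}$ and $\epsilon=\eta/(2M)$. Choose $\delta\le\epsilon\wedge(\eta/4)$ such that $|Q(b,k)-Q(a,k)|\le\epsilon$ when $|b-a|\le\delta$. Since each $A_a$ is nonincreasing,
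\begin{equation}\label{eq:shift}
A_b(k)\le\epsilon+\big(A_a(k-\eta)\wedge\bar A\big)\qquad(a\le b\le a+\delta,\quad a+\eta<k<1).
\end{equation}

Suppose $H^\phi(\mu)<h<1-2\eta$; if there is no such $h$ there is nothing to prove. Then $\mu(s)<y(h)$ for some cost $s$, where $y=e^\phi(s,\cdot)$. As $y$ is convex and $y(0)=s(0)<y(h)$, the slope $m=y'(h)$ is positive. Extend $y$ as a constant to the left of $0$. Let $B=y''/y'$, defined almost everywhere, with $B=\infty$ where $y'=0$. For $\theta\in\{0,\epsilon\}$ define $y_\theta$ on $[0,1]$ by
\[
y_\theta(h+\eta)=y(h),\qquad y_\theta'(k)=m\exp\Big(\int_{h+\eta}^k\big[\theta+(B(t-\eta)\wedge\bar A)\big]dt\Big).
\]
Comparing derivatives on each side of $h+\eta$ shows that $y_0\le y(\cdot-\eta)$. Also $y_\epsilon'\le Mm$ and $|y_\epsilon-y_0|\le M\epsilon m$. Put
\[
\tilde y=y_\epsilon-M\epsilon m\le y(\cdot-\eta),\qquad\tilde s(b)=s((b-\delta)^+)\wedge\tilde y(1).
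\]
Then $\tilde y\le\tilde s$. If $\tilde y(k)>\tilde s(b)$, then $y(k-\eta)>s(a)$ for $a=(b-\delta)^+$. So $k>a+\eta$, and $B(k-\eta)\ge A_a(k-\eta)$ for almost every such $k$, by (S1). By \eqref{eq:shift} we get $\tilde y''/\tilde y'\ge A_b$ there. Thus $\tilde y$ is a subsolution for $\tilde s$.

The oscillation of $\tilde s$ is at most $\tilde y(1)-\tilde y(0)\le Mm$, and $\nu((a+\delta,1])\le\mu((a,1])+\delta$ for all $a$. Therefore
\[
\nu(\tilde s)\le\mu(s)+\delta Mm<y(h)+m\eta/2\le\tilde y(h+2\eta).
\]
So $H^\phi(\nu)<h+2\eta$. Letting $h\downarrow H^\phi(\mu)$ completes the proof.

\subsection{Compactness of hazard rules}\label{app:comp}

Let $(K_n,\kappa_n)$ be hazard rules on $[0,1]$, applied to a Brownian motion $W$ with the same exponential variable $Z$. We may let $W$ run on after it leaves $(0,1)$. Give each point of $K_n$ infinite $\kappa_n$-mass. Pass to a subsequence along which $\kappa_n(J)$ converges in $[0,\infty]$ for every open interval $J$ with rational endpoints.

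Let $K$ be the set of points $r$ such that the limit is infinite for all such $J$ containing $r$. This set is closed and contains $0$ and $1$. Off $K$ the measures are eventually locally bounded, so a further subsequence converges vaguely there to a locally finite measure $\kappa$. Let $\tau_n$ and $\tau$ be the stopping times of these rules, and let $T$ be the entry time of $K$. We show that $\tau_n\to\tau$ almost surely from each starting point.

For $t<T$ the function $r\mapsto L_t^r$ is continuous, with compact support outside $K$. So the path up to $t$ eventually avoids $K_n$, and $\int L_t^r\kappa_n(dr)\to\int L_t^r\kappa(dr)$. For $t>T$ the local time is bounded away from zero near $W_T$, so $\tau_n\le t$ eventually. Finally, $Z$ is almost surely not one of the countably many values at which $t\mapsto\int L_t^r\kappa(dr)$ has a flat stretch. Together these facts give $\tau_n\to\tau$, and hence $W_{\tau_n}\to W_\tau$.

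\end{document}
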